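# Power Law Bounds for the Gaussian Kernel Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the kernel mutual information (KMI) of Gretton, Herbrich and Smola controls the mutual information of a Parzen window estimate. Kernel and window are Gaussian, and bounds must be uniform in the sample size and the range of the data. The KMI was proposed as an approximate upper bound near independence. We show that no constant multiple of it is an upper bound, even for ranks arbitrarily close to independence, but that a constant multiple of a suitable power is.

For samples with balanced marginals (such as ranks), and a window of the same size as the kernel, every power below $2t/\pi-2\approx0.8606$ is valid, and every power above it fails. Here $t$ is the first positive root of $\tan t=t$. We also find the threshold for every window wider than $1/\sqrt2$ times the kernel; it is always below one. Finally, for equal sizes and no balance assumption, the power $0.68$ is valid and the power $0.704$ is not. The upper bounds hold for two random vectors of any fixed dimension.

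# Chapter 1. Introduction

A contrast function for independent component analysis should be small only when the recovered signals are nearly independent. The mutual information has this property, but is hard to estimate. One approach is to smooth the sample with a Parzen window, and to take the mutual information $\hat I$ of the resulting density. Gretton, Herbrich and Smola [6] introduced the *kernel mutual information* $\mathcal M$, a log determinant of Gram matrices, as an approximate upper bound on $\hat I$ near independence (see also [7]).

Their derivation divides by the minimum of each marginal Parzen estimate. To obtain a computable contrast, this minimum is then taken over the observations alone [6, Section 4.2.3]. A Gaussian Parzen estimate has infimum zero, however, so its tails are left unaccounted for. We ask how much mutual information these tails can hold.

The answer is a power law. Let the window be $\sigma$ times as wide as the kernel, with $\sigma^2>1/2$, and let $\theta_\sigma\in(0,1)$ solve

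$$\tan\frac{\pi\theta_\sigma}{2}-\frac{\pi\theta_\sigma}{2}=\pi\sigma^2 .$$

Call a sample balanced if, in each marginal, all observations have comparable numbers of neighbours. On balanced samples we prove $\hat I\le C\mathcal M^\theta$ for every $0<\theta<\theta_\sigma$, and we show that this fails for every $\theta>\theta_\sigma$. The setting of [6] is $\sigma=1$, for which $\theta_1\approx0.8606$.

The examples are large samples of ranks. To reach $\mathcal M\le\epsilon$, they use a range of $\log^2(1/\epsilon)$ kernel widths. They also defeat any polynomial change in the normalisation of the KMI.

For $\sigma=1$ we prove in addition that $\hat I\le C\mathcal M^{0.68}$ on *every* sample, with $C$ depending only on the dimension. The best exponent in this unrestricted problem lies between $0.68$ and $0.704$; we do not determine it exactly. Neither upper bound assumes near independence. Both apply to a pair of random vectors, a setting raised in [6, Section 7.2].

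Chapter 2 states the problem and reviews earlier work. Chapter 3 introduces the analytic tools, and Chapter 4 contains the main theorems. We conclude in Chapter 5. The longer calculations are in Appendix A.

# Chapter 2. The KMI and Parzen windows

In this chapter, we define the quantities to be compared (Section 2.1), and describe what is known about them (Section 2.2).

## 2.1 Problem statement

We are given a sample $(x_i,y_i)_{i=1}^m$ in $\mathbb R^{d_x}\times\mathbb R^{d_y}=\mathbb R^d$. Let

$$k_\sigma(s):=e^{-|s|^2/(2\sigma^2)},\qquad k:=k_1,$$

and let $w_\sigma$ be $k_\sigma$ normalised to integrate to one. Each variable is measured in units of its kernel size, so that the kernel is $k$ and the window is $w_\sigma$. Since our bounds are uniform over samples, they are also uniform in the kernel size.

Let $\mathbf K_x,\mathbf K_y$ be the Gram matrices, and let $\nu_x,\nu_y$ be their smallest row sums. The centred Gram matrices are $\widetilde{\mathbf K}=\mathbf{HKH}$, where $\mathbf H=\mathbf I-m^{-1}\mathbf 1\mathbf 1^\top$. The following is Definition 4.2.4 of [6], with the normalisers (4.2.17) and (4.2.18) of that report.

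**Definition 2.1.1 (Kernel mutual information).** Let $\gamma_i^2$ be the eigenvalues of $\widetilde{\mathbf K}_x\widetilde{\mathbf K}_y/(\nu_x\nu_y)$. Then

$$\mathcal M:=-\frac12\sum_i\log(1-\gamma_i^2),$$

with $\mathcal M:=\infty$ if some $\gamma_i^2\ge1$.

Multiplying the kernel by a positive constant does not change $\mathcal M$. Write $P$ for the empirical distribution, $Q$ for the product of its two marginals, and $\Delta:=P-Q$. Note that $\operatorname{supp}\Delta\subseteq\operatorname{supp}Q$.

**Definition 2.1.2 (Parzen window mutual information).** With $\Phi(t):=t\log t-t+1\ge0$,

$$\hat I_\sigma:=D_{\rm KL}(w_\sigma*P\,\|\,w_\sigma*Q)=\int_{\mathbb R^d}(w_\sigma*Q)\,\Phi\!\left(\frac{w_\sigma*P}{w_\sigma*Q}\right).$$

**Definition 2.1.3 (Imbalance).** Let $n_x(i):=\#\{j:|x_j-x_i|\le1\}$, and define $n_y(i)$ likewise. The imbalance of the sample is

$$\Lambda:=\frac{\max_i n_x(i)}{\min_i n_x(i)}\cdot\frac{\max_i n_y(i)}{\min_i n_y(i)}.$$

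Univariate ranks without ties are equally spaced, and so have $\Lambda\le4$ at every kernel size.

For a finite signed measure $u$ on $\mathbb R^n$ with Fourier transform $\hat u$, let

$$\|u\|_k^2:=\iint k(s-s')\,du(s)\,du(s')=(2\pi)^{-n/2}\int|\hat u(\omega)|^2e^{-|\omega|^2/2}\,d\omega. \tag{2.1.1}$$

We identify functions with the measures of which they are densities. Set

$$a:=\min_{\operatorname{supp}Q}k*Q,\qquad S:=\|\Delta\|_k^2/a .$$

We have $a=\nu_x\nu_y/m^2$ and $\|\Delta\|_k^2=\operatorname{tr}(\widetilde{\mathbf K}_x\widetilde{\mathbf K}_y)/m^2$. Hence $S=\sum_i\gamma_i^2$, and

$$S\le2\mathcal M\quad\text{always},\qquad \mathcal M\le S\quad\text{if }S\le1/2. \tag{2.1.2}$$

The definitions of $a$, $S$ and $\hat I_\sigma$ apply equally to any compactly supported distribution $P$.

## 2.2 Review of earlier bounds

The argument of [6] is effective wherever the Parzen marginals are bounded below. Indeed, $\Phi(t)\le(t-1)^2$ and Plancherel's theorem show that the region $\{k*Q\ge a\}$ contributes $O(S)$ to $\hat I_1$. Our examples therefore do not conflict with bounds computed on a grid confined to that region. They concern the mutual information of the whole Parzen estimate.

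Bach and Jordan [2] related their kernel generalised variance (KGV) to the mutual information in a limit of small kernel size. Fukumizu et al. [4] identified the squared Hilbert–Schmidt norm of the normalised cross-covariance operator with the $\chi^2$ divergence from independence. This gives an upper bound for the unregularised population quantity. The kernel quantities of Bach [1] give lower bounds on the mutual information.

The closest rigorous results compare distances between Gaussian mixtures whose mixing measures lie in a fixed bounded set. Wu and Yang [14] bound the $\chi^2$ divergence by differences of moments. Jia, Polyanskiy and Wu [8], and Lee and Ma [10], compare the KL, $\chi^2$ and Hellinger divergences. Jung and Gao [9] bound $\sqrt{\chi^2}$ by the total variation distance to the power $1-o(1)$, and show that this loss is necessary.

The constants in these bounded support inequalities depend on the radius of the support, exponentially so for $\chi^2$. They do not give bounds uniform in the range of the data. To our knowledge, the uniform power laws below are new, as is their threshold.

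# Chapter 3. Gaussian averages far from the support

In this chapter, we bound a Gaussian average of a signed measure whose support is at distance $D$ from the centre of the Gaussian. Section 3.1 collects definitions, and Section 3.2 gives two bounds on the real line. Section 3.3 reduces every dimension to this case. Section 3.4 constructs a function for which the first bound is essentially attained.

The methods are classical: harmonic measure for the upper bounds, and outer functions for the example [5]. Their use in quantifying analytic continuation is described in [12].

## 3.1 Definitions

We write $|u|$ for the variation of $u$, and $\|u\|_1\ge\|u\|_k$ for the mass of $|u|$. Constants $C$ may change from line to line. They depend only on the dimension and on the fixed parameters $\theta,\sigma,\rho,q$.

Comparing Fourier transforms with (2.1.1) gives, for $0<q\le1$,

$$\iint k(s-s')^q\,du\,du\le C\|u\|_k^2,\qquad\int(k^q*u)^2\le C\|u\|_k^2 . \tag{3.1.1}$$

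On the line, the Cauchy–Schwarz inequality in the Fourier domain gives

$$\Big|\int k_\sigma\,du\Big|\le C\|u\|_k\qquad(\sigma^2>1/2). \tag{3.1.2}$$

Expanding $k(t-t')=k(t)k(t')e^{tt'}$, and using Cauchy–Schwarz again, we find for complex $\zeta$ that

$$\|u\|_k^2=\sum_{j\ge0}\frac1{j!}\Big(\int t^jk(t)\,du\Big)^2,\qquad\Big|\int e^{\zeta t}k(t)\,du\Big|\le\|u\|_k\,e^{|\zeta|^2/2}. \tag{3.1.3}$$

Next, define

$$c(\theta):=\frac1\pi\tan\frac{\pi\theta}2-\frac\theta2 .$$

This function increases from $0$ to $\infty$ on $(0,1)$, and $c(\theta_\sigma)=\sigma^2$. It arises from the Poisson kernel $\Pi_\lambda(\omega):=\lambda/(\pi(\lambda^2+\omega^2))$. On the interval $J=\{|\omega|\le\lambda\tan(\pi\theta/2)\}$, direct integration gives

$$\int_J\Pi_\lambda=\theta,\qquad\int_J\omega^2\,\Pi_\lambda(\omega)\,d\omega=2c(\theta)\lambda^2. \tag{3.1.4}$$

## 3.2 Two bounds on the line

**Lemma 3.2.1 (Bound using the total mass).** *Let $0<\theta<1$, $\sigma^2>1/2$ and $D\ge0$. Let $u$ be a finite signed measure that is either supported in $[D,\infty)$, or even and supported in $\{|t|\ge D\}$. Then*

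$$\Big|\int k_\sigma\,du\Big|\le C\,\|u\|_k^\theta\,\|u\|_1^{1-\theta}\exp\Big(-\frac{D^2}{2(\sigma^2+c(\theta))}\Big).$$

For unbalanced samples, the total mass is too crude a measure of size. We then use the following.

**Lemma 3.2.2 (Bound using the Gaussian weighted mass).** *Let $2/3\le\theta\le0.685$, and let $u$ be an even finite signed measure with compact support in $\{|t|\ge D\}$. Then*

$$\Big|\int k\,du\Big|\le2\,\|u\|_k^\theta\Big(\int k\,d|u|\Big)^{1-\theta}e^{-0.192D^2}.$$

These lemmas are proved in Appendices A.1 and A.2.

## 3.3 Reduction to the line

Fix $0<\rho<1$. For $z\in\mathbb R^d$, define an even measure $u_z$ on the line by

$$\int\varphi\,du_z:=\int\frac{\varphi(\rho|s-z|)+\varphi(-\rho|s-z|)}2\;k(s-z)^{1-\rho^2}\,d\Delta(s).$$

Let $D(z):=\operatorname{dist}(z,\operatorname{supp}Q)$ and $V:=k^{1-\rho^2}*(P+Q)$. By its definition, $u_z$ has compact support in $\{|t|\ge\rho D(z)\}$, and

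$$\|u_z\|_1\le V(z),\qquad\int k\,d|u_z|\le\big(k*(P+Q)\big)(z), \tag{3.3.1}$$

$$\int k_\tau\,du_z=(k_\sigma*\Delta)(z)\quad\text{whenever}\quad\frac{\rho^2}{\tau^2}+1-\rho^2=\frac1{\sigma^2}. \tag{3.3.2}$$

Here $\tau\to\sigma$ as $\rho\to1$, and $\tau=1$ if $\sigma=1$. Taking $\rho<1$ makes the norms of these measures square integrable in $z$.

**Lemma 3.3.1 (Localisation of the kernel norm).** *We have $\int_{\mathbb R^d}\|u_z\|_k^2\,dz\le C\|\Delta\|_k^2$.*

Appendix A.3 contains the proof.

## 3.4 An extremal function

**Lemma 3.4.1 (Small kernel norm and large Laplace transform).** *Fix $0<\theta<1$. For all sufficiently large $p$, with $R:=p^4$ and $\lambda:=p/\tan(\pi\theta/2)$, there is a real function $u$ supported in $[0,R]$ such that $|u|\le1/p$, $\int u=0$, and*

$$\|u\|_k\le e^{-p^2/4},\qquad\int u(t)e^{-\lambda t}\,dt\ge p^{-4}\exp\Big(\frac{c(\theta)\lambda^2}2-\frac{\theta p^2}4\Big).$$

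The function is given explicitly in Appendix A.4.

# Chapter 4. Bounds on the Parzen window mutual information

In this chapter, we prove the upper bound for balanced samples (Section 4.1), and show that its threshold is exact (Section 4.2). We remove the balance assumption in Section 4.3.

## 4.1 An upper bound for balanced samples

**Theorem 4.1.1 (The KMI bounds the Parzen estimate below the threshold).** *Let $\sigma^2>1/2$ and $0<\theta<\theta_\sigma$. There is a constant $C=C(\theta,\sigma,d)$ such that every sample satisfies*

$$\hat I_\sigma\le C\,\Lambda\,\mathcal M^\theta .$$

*Proof.* Since $c(\theta)<\sigma^2$, we may choose $\rho$ so close to $1$ that the number $\tau$ in (3.3.2) satisfies $\tau^2>1/2$ and

$$\frac{\rho^2}{\tau^2+c(\theta)}>\frac1{2\sigma^2}. \tag{4.1.1}$$

Let $b:=m^{-2}\min_in_x(i)\min_in_y(i)$. The closed ball of radius $\sqrt2$ about any point of $\operatorname{supp}Q$ has $Q$-mass at least $b$. Therefore

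$$(k_\sigma*Q)(z)\ge b\exp\Big(-\frac{(D(z)+\sqrt2)^2}{2\sigma^2}\Big).$$

Apply Lemma 3.2.1 to $u_z$, with $\tau$ in place of $\sigma$. By (3.3.1), (3.3.2) and the strict inequality (4.1.1),

$$\frac{(k_\sigma*\Delta)(z)^2}{(k_\sigma*Q)(z)}\le\frac Cb\,\|u_z\|_k^{2\theta}\,V(z)^{2-2\theta}.$$

We integrate, using Hölder's inequality, Lemma 3.3.1 and (3.1.1):

$$\chi^2:=\int\frac{(w_\sigma*\Delta)^2}{w_\sigma*Q}\le\frac Cb\,\|\Delta\|_k^{2\theta}\,\|P+Q\|_k^{2-2\theta}.$$

Every cube of diameter one has $Q$-mass at most $\Lambda b$. Summing over a partition into such cubes gives $k*Q\le C\Lambda b$ everywhere. Thus both $a$ and $\|Q\|_k^2$ are at most $C\Lambda b$. Since $\|\Delta\|_k^2=aS$ and $P+Q=\Delta+2Q$, we obtain

$$\chi^2\le C\Lambda\,S^\theta(1+S)^{1-\theta}.$$

Jensen's inequality gives $\hat I_\sigma\le\log(1+\chi^2)$. For $S\le1$ we bound this logarithm by $\chi^2$, and for $S>1$ by $(\chi^2)^\theta/\theta$. In both cases $\hat I_\sigma\le C\Lambda S^\theta$, and (2.1.2) completes the proof. □

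## 4.2 A matching example

We first describe how a function on the line gives rise to a sample.

**Lemma 4.2.1 (From a perturbation to a sample).** *Let $\mu$ be a probability density supported on $[0,R]$, and bounded away from zero there. Let $|v|\le\mu$ and $\int v=0$. Define*

$$A:=\frac{\|v\|_k^2}{\min_{[0,R]}k*\mu},\qquad B:=\int\frac{(w_\sigma*v)^2}{w_\sigma*\mu},$$

*and suppose $0<A\le1/2$. For all large $m$ there is a sample in $\mathbb R\times\mathbb R$ with*

$$\mathcal M\le S\le2A^2,\qquad\hat I_\sigma\ge B^2/5 .$$

*Each of its coordinates is an ordering of the quantiles of $\mu$ at levels $1/m,2/m,\dots,1$.*

*Proof.* Let $P_\infty$ have density $\mu(x)\mu(y)+v(x)v(y)$. Its marginals are $\mu$, and its value of $S$ is $A^2$. The ratio of its smoothed joint and product densities is $1+r(x)r(y)$, where $r=(w_\sigma*v)/(w_\sigma*\mu)\in[-1,1]$. Since $\Phi(1+t)\ge t^2/4$ on $[-1,1]$, its value of $\hat I_\sigma$ is at least $B^2/4$.

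Draw $m$ independent points from $P_\infty$. In each coordinate, replace the observation of rank $i$ by the $i/m$ quantile of $\mu$. By the Glivenko–Cantelli theorem, the largest displacement tends to zero almost surely. The empirical distributions therefore converge weakly to $P_\infty$.

Along such a sequence, $\|\Delta\|_k$ converges, and $k*Q$ converges uniformly on $[0,R]^2$. Hence $\limsup S\le A^2$. Fatou's lemma gives $\liminf\hat I_\sigma\ge B^2/4$. The claim follows using (2.1.2). □

**Theorem 4.2.2 (The threshold is attained by ranks).** *Fix $\sigma>0$. For every sufficiently large $p$, and every $m$ sufficiently large in terms of $p$, there is a permutation $(j_1,\dots,j_m)$ for which the sample*

$$(x_i,y_i)=(Ri/m,\;Rj_i/m),\qquad R=p^4,$$

*satisfies*

$$\Lambda\le4,\qquad\mathcal M\le S\le e^{-p^2},\qquad\hat I_\sigma\ge p^{-33}e^{-\theta_\sigma p^2}.$$

*In particular, $\hat I_\sigma/\mathcal M^\theta$ is unbounded on these samples for every $\theta>\theta_\sigma$.*

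*Proof.* Take $u$ and $\lambda$ from Lemma 3.4.1, with $\theta=\theta_\sigma$. Let $\mu$ be uniform on $[0,R]$, and let $v=u/R$. Since $k*\mu\ge1/(2R)$ on $[0,R]$, we have $A\le2e^{-p^2/2}/R$.

We bound $B$ by the Cauchy–Schwarz argument of Chapman and Robbins [3], with test function $e^{-\lambda x}$:

$$B\ge\frac{\big(\int(w_\sigma*v)(x)\,e^{-\lambda x}dx\big)^2}{\int(w_\sigma*\mu)(x)\,e^{-2\lambda x}dx}
=e^{-\sigma^2\lambda^2}\,\frac{\big(\int v(t)e^{-\lambda t}dt\big)^2}{\int\mu(t)e^{-2\lambda t}dt}.$$

The last denominator is at most one. Thus

$$B\ge p^{-16}\exp\Big(\big(c(\theta_\sigma)-\sigma^2\big)\lambda^2-\frac{\theta_\sigma p^2}2\Big)=p^{-16}e^{-\theta_\sigma p^2/2}.$$

Now apply Lemma 4.2.1. □

The density behind these samples is within a factor $1\pm p^{-2}$ of a product density, both before and after smoothing. The failure of the linear bound therefore occurs arbitrarily near independence.

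The example also limits other contrasts, because $\|\Delta\|_k^2\le S\le e^{-p^2}$, whereas $R$ is polynomial in $p$. Fix $N$, and replace $\nu_x/m$ and $\nu_y/m$ by any numbers no smaller than $R^{-N}$. For large $p$ the modified KMI is at most $R^{2N}e^{-p^2}$, so every exponent above $\theta_\sigma$ still fails. The same holds for the KGV with regulariser $\kappa\ge R^{-N}$, as defined through [6, (3.4.7)]. Its regularised correlations are at most $\kappa^{-1}$ times the singular values of the cross-covariance operator.

## 4.3 Arbitrary samples

In this section $\sigma=1$, and we write $f:=k*Q$ and $h:=k*P$. The next lemma, proved in Appendix A.5, controls large values of $h/f$.

**Lemma 4.3.1 (A moment of the density ratio).** *Every sample satisfies $\int h\,(h/f)^{1/3}\le C(1+S)^{1/3}$.*

**Theorem 4.3.2 (An upper bound for every sample).** *There is a constant $C=C(d)$ such that every sample satisfies*

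$$\hat I_1\le C\,\mathcal M^{0.68}.$$

*Proof.* Let $\theta=0.6802$ and $q:=1-\rho^2(1-\theta)/\theta\in(0,1)$. As $\rho\to1$,

$$\frac{\theta q}{2(1-q)}\to\frac{\theta(2\theta-1)}{2(1-\theta)}<0.3833 .$$

We may therefore fix $\rho$ so that $\theta q/(2(1-q))\le0.384\rho^2$.

Given $z$, let $D=D(z)$, and let $s_0$ be a point of $\operatorname{supp}Q$ nearest to $z$. For $s\in\operatorname{supp}Q$,

$$|s-s_0|^2\ge(|s-z|-D)^2\ge q|s-z|^2-\frac q{1-q}D^2 .$$

It follows that

$$a\le f(s_0)\le e^{qD^2/(2(1-q))}\big(k^q*(P+Q)\big)(z).$$

Now $q$ is the average of $1$ and $1-\rho^2$ with weights $(2\theta-1)/\theta$ and $(1-\theta)/\theta$. Hölder's inequality therefore gives, at the point $z$,

$$a^\theta\le e^{0.384\rho^2D^2}\,(f+h)^{2\theta-1}\,V^{1-\theta}.$$

On the other hand, Lemma 3.2.2 with (3.3.1) and (3.3.2) gives

$$\frac{(h-f)^2}{f+h}\le4\,\|u_z\|_k^{2\theta}\,(f+h)^{1-2\theta}\,e^{-0.384\rho^2D^2}.$$

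Multiply these two inequalities and integrate. Since $\int V\le C$, Hölder's inequality and Lemma 3.3.1 yield

$$\int\frac{(h-f)^2}{f+h}\le4\Big(\frac1a\int\|u_z\|_k^2\,dz\Big)^\theta\Big(\int V\Big)^{1-\theta}\le CS^\theta. \tag{4.3.1}$$

We pass to the KL divergence by truncation, following Wong and Shen [13]. For any $N\ge e$,

$$\Phi(t)\le C\log N\,\frac{(t-1)^2}{t+1}\quad(t\le N),\qquad\Phi(t)\le t\log t\le6N^{-1/6}t^{4/3}\quad(t>N).$$

If $0<S\le1$, take $N=eS^{-6}$. By (4.3.1) and Lemma 4.3.1,

$$\hat I_1\le CS^\theta\log(eS^{-6})+CS\le CS^{0.68}.$$

If $S>1$, Jensen's inequality and Lemma 4.3.1 give $\hat I_1\le C+\log(1+S)\le CS^{0.68}$. If $S=0$, then $P=Q$. We conclude by (2.1.2). □

Some loss relative to Theorem 4.1.1 is unavoidable. To see this, we place a sparse layer of observations beside a dense one.

**Theorem 4.3.3 (Imbalance lowers the exponent).** *There is a sequence of samples in $\mathbb R\times\mathbb R$ along which $\mathcal M\to0$ and $\hat I_1/\mathcal M^{0.704}\to\infty$.*

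*Proof.* Let $\theta=0.704$ and $c=c(\theta)$, and take $u,\lambda,R$ from Lemma 3.4.1. Define

$$D:=(1+c)\lambda,\qquad U:=[-D-\sqrt p,\,-D+\sqrt p],\qquad E:=\exp\Big(\frac{(1+c)\lambda^2}2-\frac{\theta p^2}4\Big).$$

We first show that $g:=k*u$ is large on $U$. Lemma 3.4.1 gives $\int g(x)e^{-\lambda x}dx\ge p^{-4}E$. For $r\ge0$, Lemma 3.2.1 applied to a translate of $u$ gives

$$|g(-r)|\,e^{\lambda r}\le CRE\exp\Big(-\frac{(r-D)^2}{2(1+c)}\Big).$$

For $x>0$ we have $|g(x)|\le\|u\|_k\le e^{-p^2/4}$. The complement of $U$ therefore contributes $o(p^{-4}E)$ to $\int g(x)e^{-\lambda x}dx$. The Cauchy–Schwarz inequality on $U$ now gives

$$\int_Ug^2\ge\exp\Big(-\frac{\theta p^2}2-\frac{D^2}{1+c}-o(p^2)\Big). \tag{4.3.2}$$

Next, let

$$\eta:=\frac{2\theta-1}{1-\theta}\,D,\qquad\delta:=e^{-D\eta-\eta^2/2}.$$

Let $\mu$ equal $\delta/Z$ on $[0,\eta)$ and $1/Z$ on $[\eta,R]$, where $Z\in[R/2,R]$ is the normalising constant. Put $v:=\delta u/Z$, so that $|v|\le\mu$.

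On $[0,R]$ we have $k*\mu\ge R^{-1}e^{-(\eta+1)^2/2}$. On $U$ we have $k*\mu\le\delta e^{-D^2/2+o(p^2)}$, because $e^{-(D+\eta)^2/2}=\delta e^{-D^2/2}$. Together with (4.3.2), these estimates show that the quantities in Lemma 4.2.1 satisfy

$$\log A\le-\frac{p^2}2-2D\eta-\frac{\eta^2}2+o(p^2),$$

$$\log B\ge-\frac{\theta p^2}2-\frac{D^2}{1+c}+\frac{D^2}2-D\eta-\frac{\eta^2}2-o(p^2).$$

Substituting for $\eta$, we obtain

$$\log\frac B{A^\theta}\ge D^2\Big(\frac12-\frac1{1+c}+\frac{(2\theta-1)^2}{2(1-\theta)}\Big)-o(p^2).$$

Since $\tan(0.352\pi)>1.9934$, we have $c>0.2825$. The bracket therefore exceeds $0.5-0.7798+0.2811>0$. As $D$ is a fixed multiple of $p$, we find $A\to0$ and $B/A^\theta\to\infty$. Lemma 4.2.1 completes the proof. □

# Chapter 5. Conclusions

With Gaussian kernels and windows of equal size, a small KMI does certify a small Parzen window mutual information, on every sample of a given dimension. The guarantee is a power law, and cannot be made linear uniformly in the range of the data. On balanced samples its threshold is exactly $\theta_1\approx0.8606$. Widening the window raises this threshold, with $1-\theta_\sigma\sim2/(\pi^2\sigma^2)$ as $\sigma\to\infty$, but never to one.

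Several questions remain. We have not decided whether Theorem 4.1.1 holds at $\theta=\theta_\sigma$ itself, nor found the exact exponent between $0.68$ and $0.704$ for arbitrary samples. Our constants depend on the dimension, and we have not optimised them. Finally, these are worst case comparisons between two contrast functions, and they do not address the accuracy of demixing with either.

# Appendix A. Proofs

## A.1 The bound using the total mass

In this section, we prove Lemma 3.2.1. We use the Poisson inequality [5, Chapter II]: if $G$ is bounded and holomorphic for $\operatorname{Re}\zeta>0$, and continuous up to the boundary, then

$$\log|G(\lambda+iy)|\le\int\log|G(i(y+\omega))|\,\Pi_\lambda(\omega)\,d\omega. \tag{A.1.1}$$

For $D\le1$ the lemma follows from (3.1.2) and $\|u\|_k\le\|u\|_1$. Assume then that $D>1$ and, by homogeneity, that $\|u\|_1=1$. Write $c=c(\theta)$. Let $u_+$ be the restriction of $u$ to $[D,\infty)$, and let $L(\zeta):=\int e^{-\zeta t}du_+(t)$.

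Apply (A.1.1) to $e^{D\zeta}L(\zeta)$. Outside the interval $J$ of (3.1.4), we use $|L|\le1$. Inside $J$, we write

$$\log|L(i(y+\omega))|=\tfrac12\log\Big(|L(i(y+\omega))|^2e^{-(y+\omega)^2/2}\Big)+\tfrac14(y+\omega)^2 .$$

By Jensen's inequality, (2.1.1) and $\Pi_\lambda\le1/(\pi\lambda)$, the first term contributes at most $\frac\theta2\log(C\|u_+\|_k^2/\lambda)$. By (3.1.4), the second contributes $\theta y^2/4+c\lambda^2/2$. Hence

$$|L(\lambda+iy)|\le C\lambda^{-\theta/2}\,\|u_+\|_k^\theta\exp\Big(-D\lambda+\frac{c\lambda^2}2+\frac{\theta y^2}4\Big). \tag{A.1.2}$$

For any fixed $\lambda$, and $\zeta=\lambda+iy$, a Gaussian integral gives

$$k_\sigma(t)=\frac\sigma{\sqrt{2\pi}}\int e^{\sigma^2\zeta^2/2-\zeta t}\,dy. \tag{A.1.3}$$

Integrate this against $u_+$, and use (A.1.2) with $\lambda=D/(\sigma^2+c)$. The integral in $y$ converges because $\theta<2\sigma^2$, and we get

$$\Big|\int k_\sigma\,du_+\Big|\le C\|u_+\|_k^\theta\exp\Big(-\frac{D^2}{2(\sigma^2+c)}\Big).$$

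This proves the lemma when $u=u_+$. It also does so when $u$ is even and $\|u_+\|_k\le\|u\|_k$.

Suppose finally that $u$ is even and $\|u_+\|_k>\|u\|_k$. We have

$$\|u\|_k^2=2\|u_+\|_k^2+2X,\qquad X:=\iint k(t+t')\,du_+(t)\,du_+(t'),$$

and therefore

$$\|u_+\|_k^2\le2|X|. \tag{A.1.4}$$

By (A.1.3), $X=(2\pi)^{-1/2}\int e^{\zeta^2/2}L(\zeta)^2dy$. Using (A.1.2) with $\lambda=2D/(1+2c)$ gives

$$|X|\le C\|u_+\|_k^{2\theta}\,e^{-2D^2/(1+2c)}.$$

Combining this with (A.1.4),

$$\|u\|_k^{1-\theta}\le\|u_+\|_k^{1-\theta}\le Ce^{-D^2/(1+2c)}.$$

The lemma now follows from (3.1.2), since $1+2c\le2(\sigma^2+c)$. □

## A.2 The bound using the Gaussian weighted mass

In this section, we prove Lemma 3.2.2. Let $\phi:=\int k\,d|u|$, and assume $u\ne0$. The case $D=0$ follows from $|\int k\,du|\le\min(\|u\|_k,\phi)$. For $D>0$, define $u_+$ as above, and let

$$F(\zeta):=\int e^{\zeta t}k(t)\,du_+(t).$$

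By (3.1.3) and the support condition,

$$|F(\zeta)|\le\|u_+\|_k\,e^{|\zeta|^2/2}\quad\text{for all }\zeta,\qquad|F(\zeta)|\le\phi\,e^{D\operatorname{Re}\zeta}\quad\text{for }\operatorname{Re}\zeta\le0. \tag{A.2.1}$$

We need the three lines theorem in its Phragmén–Lindelöf form [11, Chapter 12]. Let $G$ be holomorphic in the strip $0<\operatorname{Re}\xi<\pi/4$, with $\log|G(\xi)|\le O(e^{2|\operatorname{Im}\xi|})$. Suppose that $G$ is continuous on the closed strip except at $0$, near which it is bounded. If $|G|\le A_0$ on the left edge and $|G|\le A_1$ on the right edge, then

$$|G(\pi\theta/4)|\le A_0^{1-\theta}A_1^\theta .$$

(The exceptional point is removed by multiplying by $(\xi/(1+\xi))^\epsilon$ and letting $\epsilon\to0$.)

Put $T:=\tan(\pi\theta/4)$, $\beta:=DT^2$ and $\alpha:=D+\beta$. Define

$$\zeta(\xi):=\alpha\sin\xi-\frac\beta{\sin\xi},\qquad W(\xi):=\frac{\alpha^2}4\sin2\xi-\beta D\cot\xi,\qquad G(\xi):=F(\zeta(\xi))\,e^{-W(\xi)}.$$

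We check the hypotheses using (A.2.1).

- On the left edge, $\zeta$ and $W$ are imaginary, so $|G|\le\phi$.
- On the right edge, $\bar\xi=\pi/2-\xi$. Both $|\zeta|^2$ and $2\operatorname{Re}W$ then equal $\alpha^2\sin\xi\cos\xi-\beta D/(\sin\xi\cos\xi)$. Thus $|G|\le\|u_+\|_k$.
- Near $0$, we have $\zeta=-\beta/\xi+O(1)$ and $W=-\beta D/\xi+O(1)$. Here $\operatorname{Re}\zeta$ is bounded above, so compact support gives $F(\zeta)=O(e^{D\operatorname{Re}\zeta})$. Hence $G$ is bounded.
- At infinity, $|\zeta|^2$ and $|W|$ are $O(e^{2|\operatorname{Im}\xi|})$.

At $\xi=\pi\theta/4$ we have $\zeta=0$ and $W=-D^2(T-T^3)/2$. Our range of $\theta$ gives $1/\sqrt3\le T\le3/5$. On this interval $T-T^3$ decreases to $0.384$. Consequently,

$$|F(0)|\le\|u_+\|_k^\theta\,\phi^{1-\theta}e^{-0.192D^2}.$$

As $\int k\,du=2F(0)$, the lemma follows if $\|u_+\|_k\le\|u\|_k$.

Otherwise (A.1.4) holds. We have $X=\int F(-t)k(t)\,du_+(t)$, so that $|X|\le\phi\sup_{t\ge D}|F(-t)|$. Apply (A.1.1) to $e^{D\zeta}F(-\zeta)$ at $\zeta=t$, using the first bound in (A.2.1) for $|\omega|\le t$ and the second elsewhere. By (3.1.4) and $c(1/2)=1/\pi-1/4<0.07$,

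$$|F(-t)|\le(\|u_+\|_k\,\phi)^{1/2}\,e^{-Dt+0.07t^2}.$$

For $D\le t\le2D$ the exponent is at most $-0.93D^2$. For $t\ge2D$ we use $|F(-t)|\le\phi e^{-2D^2}$ instead. Thus

$$\|u_+\|_k^2\le2\max\Big\{\|u_+\|_k^{1/2}\phi^{3/2}e^{-0.93D^2},\ \phi^2e^{-2D^2}\Big\}.$$

In either case $\|u\|_k<\|u_+\|_k\le2\phi e^{-0.62D^2}$. Finally,

$$\Big|\int k\,du\Big|\le\|u\|_k\le\|u\|_k^\theta\big(2\phi e^{-0.62D^2}\big)^{1-\theta},$$

and $0.62(1-\theta)>0.192$. □

## A.3 Localisation of the kernel norm

In this section, we prove Lemma 3.3.1. For a multi-index $\alpha$, let

$$M_\alpha(z):=\int(s-z)^\alpha\,k(s-z)\,d\Delta(s).$$

By (3.1.3), the evenness of $u_z$, and the multinomial expansion of $|s-z|^{2j}$,

$$\|u_z\|_k^2=\sum_{j\ge0}\frac{\rho^{4j}}{(2j)!}\Big(\sum_{|\alpha|=j}\frac{j!}{\alpha!}M_{2\alpha}\Big)^2 .$$

There are at most $(j+1)^{d-1}$ multi-indices with $|\alpha|=j$. For each of them, Vandermonde's identity gives

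$$\Big(\frac{j!}{\alpha!}\Big)^2(2\alpha)!=(j!)^2\prod_i\binom{2\alpha_i}{\alpha_i}\le(2j)! .$$

We apply the Cauchy–Schwarz inequality, and use $\rho^{2j}(j+1)^{d-1}\le C$. This yields

$$\|u_z\|_k^2\le C\sum_\alpha\frac{\rho^{|\alpha|}M_\alpha^2}{\alpha!}=C\iint e^{\rho\langle s-z,\,s'-z\rangle}k(s-z)k(s'-z)\,d\Delta(s)\,d\Delta(s').$$

The integral over $z$ of the last integrand is

$$\Big(\frac\pi{1-\rho}\Big)^{d/2}k(s-s')^{(1+\rho)/2}.$$

The result follows from (3.1.1). □

## A.4 Construction of the extremal function

In this section, we prove Lemma 3.4.1. Let $\psi(\omega):=\min(\omega^2,p^2)$. For $\operatorname{Re}\zeta>0$, define the holomorphic function

$$\Psi(\zeta):=\frac{2\zeta}\pi\int_0^\infty\frac{\psi(\omega)}{\zeta^2+\omega^2}\,d\omega,\qquad\text{for which}\qquad\operatorname{Re}\Psi(r+iy)=\int\psi(y+\omega)\,\Pi_r(\omega)\,d\omega .$$

It has the following properties.

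1. We have $0\le\operatorname{Re}\Psi\le p^2$.
2. On the positive axis, $\Psi(r)=\int\psi(r\omega)\Pi_1(\omega)\,d\omega$ is increasing. Moreover, $\Psi(r)\le\frac{2r}\pi\int_0^\infty\psi(\omega)\omega^{-2}d\omega=4pr/\pi$.
3. By (3.1.4), $\Psi(\lambda)=2c(\theta)\lambda^2+(1-\theta)p^2$.
4. We have $\operatorname{Re}\Psi(r+iy)\le\Psi(r)+y^2$. Indeed, $\psi(\omega)-\omega^2$ is concave, so $\psi(\omega+y)+\psi(\omega-y)\le2\psi(\omega)+2y^2$, and both $\psi$ and $\Pi_r$ are even.

Now set

$$L(\zeta):=\frac\zeta{(1+\zeta)^3}\exp\Big(\frac{\Psi(\zeta+1/p)-p^2}4\Big),\qquad u_0(t):=\frac1{2\pi}\int L(i\omega)e^{i\omega t}\,d\omega .$$

For $p\ge2$, the function $L$ is holomorphic on $\operatorname{Re}\zeta>-1/p$. By property 1, it is bounded there by $|\zeta|/|1+\zeta|^3$. Since $L(\bar\zeta)=\overline{L(\zeta)}$, the function $u_0$ is real.

Moving the line of integration to the right shows that $u_0(t)=0$ for $t\le0$. Moving it to $\operatorname{Re}\zeta=-1/(2p)$ shows that $|u_0(t)|\le Ce^{-t/(2p)}$. By Fourier inversion, $L$ is the Laplace transform of $u_0$. In particular, $\int u_0=L(0)=0$.

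Properties 2 and 4 give $|L(i\omega)|^2\le C(1+\omega^2)^{-2}e^{(\omega^2-p^2)/2}$, and so (2.1.1) gives

$$\|u_0\|_k\le Ce^{-p^2/4}.$$

Properties 2 and 3 give

$$L(\lambda)\ge C^{-1}p^{-2}\exp\Big(\frac{c(\theta)\lambda^2}2-\frac{\theta p^2}4\Big).$$

Finally, restrict $u_0$ to $[0,R]$, and subtract its mean on that interval. The resulting function $u_1$ satisfies $\int u_1=0$, $|u_1|\le C$ and $\|u_1-u_0\|_1\le Cpe^{-p^3/2}$. For large $p$, the last two displays therefore hold for $u_1$ and its Laplace transform, with larger constants. We take $u:=u_1/(C'p)$ for a sufficiently large constant $C'$. □

## A.5 A moment of the density ratio

In this section, we prove Lemma 4.3.1. Let $G:=k^{1/2}*Q$. Since $Q$ is a product, both $f=f_x(x)f_y(y)$ and $G=G_x(x)G_y(y)$ factorise into the corresponding convolutions of the marginals. Hence

$$\frac hf=\frac hG\cdot\frac{G_x}{f_x}\cdot\frac{G_y}{f_y}. \tag{A.5.1}$$

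The distributions $P$ and $Q$ have the same marginals, so $\int h\,dy=(2\pi)^{d_y/2}f_x$. Therefore $\int hG_x/f_x\le C$, and likewise $\int hG_y/f_y\le C$.

It remains to treat the first factor. Let $s_0\in\operatorname{supp}Q$ be nearest to $z$, at distance $D$. From $|z-s|^2\le2D^2+2|s_0-s|^2$ we get

$$G(z)\ge e^{-D^2/2}f(s_0)\ge ae^{-D^2/2}.$$

Also $h\le e^{-D^2/4}\,(k^{1/2}*P)=e^{-D^2/4}\,(G+k^{1/2}*\Delta)$. It follows that

$$\frac{h^2}G\le2G+\frac{2(k^{1/2}*\Delta)^2}a .$$

By (3.1.1), $\int h^2/G\le C(1+S)$. Hölder's inequality for the measure $h(z)\,dz$, applied to the cube roots of the three factors in (A.5.1), completes the proof. □
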